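# The Swapping Problem on a Line with a Drop Limit for Each Object

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of unit capacity must rearrange objects of $m$ types among $N$ workstations on a line, along a closed route of minimum length. Each workstation holds one object and requires one of a different type, either of which may be null. In the model of Anily, Gendreau, and Laporte, an object may be dropped on its way either never or arbitrarily often. We ask what happens when each object of type $i$ may be dropped at most $k_i$ times. The problem is strongly NP-hard for every fixed common limit that is finite and positive, even with one object of each type. Our main result is that one extra drop per object removes this difficulty. For arbitrary limits, an $O(N^3)$ algorithm finds a route that drops each object of type $i$ at most $k_i+1$ times and is no longer than the best route obeying the limits $k_i$. For the case in which the limits cannot be exceeded, we give a polynomial-time approximation scheme.

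## 1. Introduction

We are given $N$ workstations, called nodes, on a line, and object-types $1,\dots,m$. Type 0 stands for the absence of an object. Node $v$ holds an object of type $a_v$ and requires one of type $b_v$, and we assume throughout that $a_v\ne b_v$. Supply equals demand for every type. A vehicle that carries one object at a time must leave a depot, meet all requirements, and return. It can often shorten its route by dropping its load at an intermediate node, doing other work, and collecting the load later.

Anily, Gendreau, and Laporte (1999) study this problem with two classes of types, those that cannot be dropped and those that can be dropped freely. A fragile object, however, may tolerate some handling but not an unlimited amount. We therefore give type $i$ a *limit* $k_i\in\{0,1,2,\dots,\infty\}$ on the number of drops of each of its objects. The two original classes are $k_i=0$ and $k_i=\infty$. We write $\mathrm{OPT}(k)$ for the minimum length of a route that obeys the limits $k=(k_1,\dots,k_m)$.

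The swapping problem was introduced by Anily and Hassin (1992), who give a 2.5-approximation for general metrics. With one object of each type, Atallah and Kosaraju (1988) solve the problem on a line and on a circle in polynomial time, both without drops and with unlimited drops. On a tree, Frederickson and Guan (1992, 1993) show that the latter case is polynomial and the former NP-hard. Chen, Shi, and Xu (2024) solve the no-drop case on every track of fixed topology. With repeated types, the problem with drops on a tree is treated by Anily, Gendreau, and Laporte (2011).

Two lines of work lie between the extremes of no drops and unlimited drops. Räbiger and Schrader (2009) bound the *total* number of reload stations, for distinct objects, and show that the line and the circle remain polynomial; see Krumke, Räbiger, and Schrader (2008) for trees. Gupta, Hajiaghayi, Nagarajan, and Ravi (2010) count drops per object. They prove that in the capacitated dial-a-ride problem on $n$ points, one drop per object comes within a factor $O(\log^2 n)$ of unlimited drops. To our knowledge, the complexity of a limit for each object on a line has not been studied.

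We show that, unlike a total budget, any common finite positive limit makes the problem strongly NP-hard (Theorem 5.1). Nevertheless, in $O(N^3)$ time we compute a number $\Lambda(k)$ such that

$$\mathrm{OPT}(k+1)\le\Lambda(k)\le \mathrm{OPT}(k),$$

together with a route of length $\Lambda(k)$ that obeys the limits $k+1$ (Theorem 4.3). Here every limit is raised by one, including those equal to zero. By the hardness result, the extra drop cannot be dispensed with unless P = NP. If no limit may be exceeded, a route within a factor $1+1/t$ of the optimum can be found in time $N^{O(t)}$ (Theorem 5.3).

The main guarantee has the same form as that of Singh and Lau (2015) for bounded-degree spanning trees. Drops, however, create directed connections, and repeated types add a choice of destinations. For unweighted bounded-degree arborescences, Bansal, Khandekar, and Nagarajan (2009) obtain an additive error of two by iterative relaxation. Our argument is combinatorial and uses the geometry of the line.

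Section 2 fixes the notation. Section 3 proves the two inequalities above, and section 4 computes $\Lambda(k)$. Section 5 treats limits that cannot be exceeded.

## 2. Notations and preliminaries

The nodes are $1,\dots,N$ from left to right, and $D$ is the depot. *Gap* $g$ joins nodes $g$ and $g+1$ and has length $d_g\ge0$. The set of gaps is $E$, and $d(Y)$ is the total length of $Y\subseteq E$. An empty vehicle is said to carry type 0, and we put $k_0=\infty$. The word *object* always refers to a type $i\ge1$. Arithmetic operations on lengths take unit time.

**Definition 2.1.** A *route* is a finite sequence of moves across gaps and of loadings and unloadings at nodes. It starts and ends with the empty vehicle at $D$, and it leaves every node with what it requires. Nodes may store objects temporarily. A *drop* is an unloading of an object other than its last. A route is *$k$-feasible* if each object of type $i$ is dropped at most $k_i$ times.

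Since $a_v\ne b_v$, a route loads or unloads at every node.

An *arc* is an ordered pair of distinct nodes, together with a type. It *covers* its ends and all nodes and gaps between them.

**Definition 2.2.** For each type $i\ge0$, join the $j$th supply node of type $i$ from the left to the $j$th demand node of type $i$ from the left by an arc of type $i$. These arcs form the *sorted graph* $G$. Its total length is $L$.

Every node has one incoming and one outgoing arc, so $G$ is a disjoint union of cycles. Put

$$f_i(g)=|\{v\le g:a_v=i\}|-|\{v\le g:b_v=i\}|,\qquad h(g)=\tfrac12\sum_{i=0}^m|f_i(g)|.$$

As $\sum_i f_i(g)=0$, the number $h(g)$ is an integer. Two properties follow directly from the definition of $G$.

- **(G1)** Exactly $|f_i(g)|$ arcs of type $i$ cover $g$. They point right if $f_i(g)>0$ and left if $f_i(g)<0$. Hence $L=2\sum_g h(g)d_g$.
- **(G2)** Among the arcs of one type, both the left ends and the right ends increase strictly with the index $j$.

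For $Y\subseteq E$ let
$$c(Y)=L+2d(E\setminus Y).$$
A gap $g$ is *tight* in a route if the route crosses it exactly $2h(g)$ times.

**Lemma 2.3.** *If $g$ is tight, then $h(g)\ge1$, and the crossings of $g$ have exactly the types and directions of the arcs of $G$ that cover $g$. A route whose set of tight gaps is $Y$ has length at least $c(Y)$.*

*Proof.* For $i\ge1$, the net number of rightward crossings of $g$ with type $i$ is $f_i(g)$. The route is closed, so the same holds for $i=0$. Thus there are at least $2h(g)$ crossings, and equality forces the pattern in (G1). The number of crossings is positive and even. Hence a tight gap has $h(g)\ge1$, and any other gap is crossed at least $2h(g)+2$ times. ∎

**Definition 2.4.** A *stop* on an arc $\alpha$ is a node $w$ covered by $\alpha$. In a graph with stops, *reachability* is along the arcs and along jumps from the tail of an arc to any of its stops.

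The next lemma is the usual patching of Euler tours, as in Atallah and Kosaraju (1988).

**Lemma 2.5.** *Let $H$ be a directed multigraph on the nodes in which every in-degree equals the corresponding out-degree. Suppose that for each $i\ge1$ its arcs of type $i$ match the supply nodes of $i$ to the demand nodes of $i$. If stops are given that make every node reachable from $D$, then there is a route with the same length as $H$ in which the object on each arc is dropped at most as often as that arc has stops.*

*Proof.* Each component of $H$ is Eulerian. Begin with an Euler tour from $D$ of its component. While a component is missing, some arc already in the route has a stop $w$ in a missing component. Interrupt that arc at $w$ and unload its object, if any. Perform an Euler tour of the new component from $w$, then reload and continue. ∎

## 3. Structural properties of feasible routes

In sections 3 and 4 we assume that $a_D=0$, using a device of Anily, Gendreau, and Laporte (1999). Insert two nodes next to the depot, at distance zero, with $(a,b)=(0,m+1)$ and $(m+1,0)$. Put $k_{m+1}=0$ and make the first new node the depot. If the old depot was an end node, place the new depot at that end. Routes of the two instances convert into each other with the same length and no additional drops.

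**Definition 3.1.** Two disjoint node sets *cross* if there are nodes $w<x<y<z$ with $w,y$ in one set and $x,z$ in the other. A family of cycles of $G$ is *linked* if the graph of its crossing pairs is connected. The *clusters* of a family are its maximal linked subfamilies, which we identify with their node sets. The *span* of a node set is the smallest interval containing it. A *cell* of a cluster is the interval between two successive nodes of that cluster. A node is *inside* a cell if it lies strictly between its ends.

The clusters form the noncrossing closure of the partition into cycles; see Kreweras (1972). We include a proof of the standard fact that we need.

**Lemma 3.2.** *Two distinct clusters of a family either have disjoint spans, or one lies inside a cell of the other.*

*Proof.* Place the nodes in order on a circle. Two cycles cross exactly when their convex hulls meet. For each cluster take the union of the hulls of its cycles. These unions are path-connected and pairwise disjoint. Disjoint paths in a disk cannot join alternating pairs of boundary points, so distinct clusters do not cross.

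Now suppose that $\min K<\min K'<\max K$. Then $\min K'$ is inside a cell of $K$. Since the clusters do not cross, all of $K'$ is inside that cell. ∎

Unless another family is specified, clusters and cells refer to the family of all cycles of $G$. By Lemma 3.2, two distinct cells either share no gap or one lies inside the other. A gap *belongs* to the smallest cell containing it, if there is one. A gap in no cell is covered by no arc.

The *children* of a cell $F$ are the clusters inside $F$ that are inside no smaller cell. If they are $K_1,\dots,K_r$ from left to right, then exactly $r+1$ gaps belong to $F$. These separate the left end of $F$, the spans of $K_1,\dots,K_r$, and the right end of $F$. Let $T(F)$ be the set of types of the arcs that cover all of $F$.

**Lemma 3.3.** *Let $F$ be a cell.*

*(a) An arc of $G$ that covers a gap in $F$ either has both ends inside $F$ or covers all of $F$. If the gap belongs to $F$, the arc covers all of $F$.*

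*(b) No node inside $F$ supplies or requires a type in $T(F)$.*

*Proof.* An arc with an end inside $F$ is part of a cluster inside $F$. It therefore lies in the span of a child and covers no gap belonging to $F$. This proves (a). If such an arc had a type in $T(F)$, it would be strictly nested in another arc of its type, contrary to (G2). This proves (b). ∎

**Definition 3.4.** A set $Y\subseteq E$ is *admissible* for $k$ if the following conditions hold.

1. For each cell, the gaps of $Y$ that belong to it are all on the same side of $D$.
2. Each gap of $Y$ can be assigned either to the cell to which it belongs or to an arc of $G$ that covers it, so that each cell receives at most one gap and each arc of type $i$ at most $k_i$ gaps.

Let $\Lambda(k)$ be the minimum of $c(Y)$ over the admissible sets $Y$.

Given $Y$, list from left to right the gaps of $Y$ that belong to a cell $F$. The nodes between two successive gaps of this list form a *block* of $F$. Condition 1 says that no block contains $D$. A block of $F$ is a union of spans of children of $F$, so any two blocks are disjoint or nested. Moreover, the leftmost node of a block of $F$ lies in no block of a cell inside $F$.

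**Theorem 3.5.** *The tight gaps of a $k$-feasible route form an admissible set. Consequently, $\Lambda(k)\le\mathrm{OPT}(k)$.*

*Proof.* Let $Y$ be the set of tight gaps. Each of them is covered by an arc and thus belongs to a cell. For a block $B$ of $F$ write $T(B)=T(F)$. By Lemmas 2.3 and 3.3(a), the vehicle carries a type in $T(B)$ whenever it enters or leaves $B$. Lemma 3.3(b) then gives the following property.

> (∗) An object that originates in $B$ never leaves $B$. An object brought into $B$ does not end the route in $B$.

Suppose that $D\in B$. Since $a_D=0$, we have $0\notin T(B)$. At its first departure from $B$, the vehicle therefore carries an object, which must originate in $B$. This contradicts (∗) and proves condition 1.

To prove condition 2, we first associate drops with blocks. Call $B$ *loaded* if $0\notin T(B)$. The *core* of a loaded block $B$ is obtained by deleting from $B$ all loaded blocks properly contained in it. The cores are nonempty and pairwise disjoint.

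The vehicle starts outside the core of $B$. It can enter that core only across a boundary gap of a loaded block, and hence only with an object on board. The first loading or unloading in the core is therefore an unloading. The unloaded object does not originate in the core, where nothing has yet been loaded. By (∗), it does not originate in a smaller block within $B$ either. It thus comes from outside $B$. Its type, denoted by $\tau(B)$, lies in $T(B)$, and by (∗) the unloading is a drop. Different loaded blocks give different drops.

Next we distribute the blocks among the arcs of $G$. This needs an argument because the route need not match supplies to demands as $G$ does. Fix $i\ge1$ and let $\alpha_1,\dots,\alpha_n$ be the arcs of type $i$ in sorted order. For a block with $\tau(B)=i$, let $A(B)$ be the set of indices of those arcs that cover its cell. By (G2), this is a nonempty interval of integers. By Lemma 3.3(b), no other arc of type $i$ covers a node of $B$. Thus the arcs with smaller indices lie wholly to the left of $B$, and those with larger indices wholly to its right.

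Fix $s\le t$ and consider the blocks with $\tau(B)=i$ and $A(B)\subseteq[s,t]$, assuming there are any. Let $I$ be the smallest interval containing them. Among the arcs of type $i$, only $\alpha_s,\dots,\alpha_t$ can meet $I$.

The objects of type $i$ initially in $I$ correspond to the arcs of type $i$ with tail in $I$. Both boundary gaps of $I$ are tight, so the entries of the vehicle into $I$ with type $i$ correspond to the arcs of type $i$ that meet $I$ and have their tail outside it. Hence at most $t-s+1$ objects of type $i$ are ever in $I$. Each block under consideration accounts for a different drop of one of these objects. There are therefore at most $k_i(t-s+1)$ such blocks.

Since the sets $A(B)$ are intervals, these inequalities imply Hall's condition. We can thus allocate each block with $\tau(B)=i$ to an arc of type $i$ covering its cell, with at most $k_i$ blocks per arc. Allocate every block that is not loaded to a null arc covering its cell.

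Finally, assign the right boundary gap of each block to the arc of that block. For each cell, only the leftmost gap of $Y$ belonging to it remains, and we assign it to the cell. This proves condition 2. The inequality follows from Lemma 2.3. ∎

The bound $\Lambda(k)$ charges nothing for passing between the cycles of one cluster. We now show that this can always be done with one stop per arc, wherever the cluster is entered. The unused arc in the statement is needed for the induction.

**Theorem 3.6.** *Let $K$ be a linked family of cycles, $u$ a node of $K$, and $g$ a gap incident to $u$ in the span of $K$. One can place at most one stop on each arc of $K$, at nodes of $K$, so that all of $K$ is reachable from $u$ and some arc of $K$ covering $g$ has no stop.*

*Proof.* We use induction on the number of cycles. Let $C$ be the cycle through $u$. Call the clusters of the family $K\setminus\{C\}$ *pieces*; there may be none. Every piece contains a cycle that crosses $C$. Hence its span contains a node of $C$, but none of its cells contains all of $C$.

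Choose an arc $e_u$ of $C$ as follows.

(a) If $u$ lies in the span of a piece, take the outermost such piece and its cell containing $u$. Let $e_u$ be an arc of $C$ with exactly one end in that cell.

(b) Otherwise $g$ lies in the span of no piece. The span of a linked family is the union of the spans of its cycles, so $g$ lies in the span of $C$. Let $e_u$ be an arc of $C$ covering $g$.

Deleting $e_u$ and ignoring directions leaves a path through all nodes of $C$. For $v\ne u$, let $e_v$ be the first arc on the way from $v$ to $u$ in this path. The arcs $e_v$, $v\in C$, are distinct. Order the nodes of $C$ by their number of steps from $u$ in the path, breaking ties arbitrarily. Then $u$ comes first, and for $v\ne u$ the other end of $e_v$ precedes $v$. *Label* each piece with the first node of $C$, in this order, that lies in its span.

Fix a label $v$. By Lemma 3.2, the pieces with this label are nested. Denote them by $K^1,\dots,K^r$ from the outermost to the innermost, and let $J^s$ be the cell of $K^s$ containing $v$. Then $K^{s+1}$ lies inside $J^s$.

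The arc $e_v$ has exactly one end in $J^1$. For $v=u$ this is the choice in (a). For $v\ne u$, the other end of $e_v$ precedes the label $v$ and so lies outside the span of $K^1$. Consequently, $e_v$ covers an end $u^1$ of $J^1$.

Place a stop on $e_v$ at $u^1$. Apply the inductive hypothesis to $K^1$, the node $u^1$, and the gap of $J^1$ incident to $u^1$. The resulting unused arc covers all of $J^1$, because $K^1$ has no node inside $J^1$. If $r>1$, place a stop on this arc at an end of $J^2$, and continue in the same way. All of $K^1,\dots,K^r$ become reachable, and an arc of $K^r$ covering $J^r$ remains unused.

Do this for every label. No arc receives two stops. In case (a), the last unused arc for the label $u$ covers both gaps at $u$, and in particular $g$. In case (b), $u$ is not a label, so $e_u$ is unused. ∎

The construction takes $O(N^2)$ time. Each cycle plays the role of $C$ once, and the pieces, their nesting, and their labels are found in $O(N)$ time by scanning the nodes with a stack.

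**Theorem 3.7.** *From an admissible set $Y$ and its assignment, one can construct in $O(N^2)$ time a $(k+1)$-feasible route of length $c(Y)$. If no two cycles of $G$ cross, the route is $k$-feasible.*

*Proof.* Obtain $H$ from $G$ by adding two opposite null arcs across each gap outside $Y$. Its length is $c(Y)$.

Suppose that $y\ge2$ gaps of $Y$ belong to a cell $F$. Then $F$ has $y-1$ blocks. At least $y-1$ of these gaps are assigned to arcs, all of which cover $F$. Use $y-1$ of these assignments to place one stop at the leftmost node of each block. Over all cells, an arc of type $i$ receives at most $k_i$ stops.

Form a directed graph on the clusters. It has an edge from $K$ to $K'$ if a gap outside $Y$ joins a node of $K$ to a node of $K'$, or if an arc of $K$ has a stop in $K'$. We claim that every cluster can be reached from the cluster of $D$.

We first move outward. Suppose that we have reached a cluster $K$ whose span contains $D$, and that $K$ is a child of $F$. By condition 1, on one side of $K$ none of the gaps belonging to $F$ is in $Y$. These gaps lead, through the other children on that side, to the cluster of $F$. Repeating this step, we reach a cluster that lies inside no cell. Successive clusters of this kind are joined by gaps that lie in no cell, and such gaps are outside $Y$. Hence we reach all of these clusters.

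We then move inward. Suppose that all clusters whose spans contain $F$ have been reached. Each child of $F$ is connected, through other children and gaps outside $Y$, to an end of $F$ or to the leftmost node of a block of $F$. That leftmost node is a stop on an arc covering $F$, whose cluster has been reached. So all children of $F$ are reached, and the claim follows by induction on the depth of nesting.

A search tree of this graph gives each cluster an entry node, which is $D$ for the first cluster. Apply Theorem 3.6 to each cluster from its entry node. This adds at most one stop per arc, and none in a cluster that is a single cycle. Every node is now reachable from $D$, and Lemma 2.5 gives the route. ∎

## 4. The algorithm with one extra drop

It remains to maximize $d(Y)$ over the admissible sets. Condition 2 describes an assignment of points to intervals. Condition 1 adds a choice of side for each cell around the depot, and we make these choices by dynamic programming.

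**Lemma 4.1.** *Consider $n$ points on a line with nonnegative weights, one of which may have several copies, and $O(n)$ intervals with integer capacities. Suppose that a maximum-weight assignment of points to intervals containing them is known. When one capacity is raised by one, optimality can be restored in $O(n)$ time. The update either assigns one more copy, or shows that no increase of this capacity changes the optimum.*

*Proof.* Regard each interval as a set of slots of capacity one. By the usual symmetric-difference argument, it suffices to change the assignment along one alternating path from the new slot. Such a path gains the weight of its last point if it ends at an unassigned copy, and gains nothing otherwise.

To find the points accessible by alternating paths, start with those in the given interval. Whenever a point is included, include the points of every interval to which it is assigned. The included points are always consecutive, so two pointers perform this search in $O(n)$ time. Augment to the heaviest accessible point that has an unassigned copy. If there is none, further slots of the same interval lead to the same unsuccessful search. ∎

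**Lemma 4.2.** *An admissible set of maximum length, with its assignment, can be found in $O(N^3)$ time, and in $O(N^2)$ time if $D$ is an end node.*

*Proof.* Let $F_1\subset\dots\subset F_q$ be the cells that have $D$ inside. Let $E_j$ be the set of gaps in $F_j$, and $A_j$ the set of arcs with both ends inside $F_j$. Put $E_0=A_0=\emptyset$, let $E_{q+1}=E$, and let $A_{q+1}$ contain all arcs. Call $E_j\setminus E_{j-1}$ the $j$th *layer*. All gaps belonging to one cell lie in the same layer.

For $0\le z,z'\le N$ define two quantities.

- $W_j(z)$ is the maximum length of a set $Y\subseteq E_j$ satisfying Definition 3.4 when the available arcs are those of $A_j$ and one auxiliary arc of capacity $z$ covering $E_j$.
- $\Phi_j(z,z')$ is the corresponding maximum for $Y\subseteq E_j\setminus E_{j-1}$, with the arcs of $A_j\setminus A_{j-1}$ and the auxiliary arc. In addition, $z'$ dummy gaps must be assigned to available arcs covering $F_{j-1}$. The value is $-\infty$ if this is impossible. For $j=1$ only $z'=0$ is allowed.

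The arcs of $A_{j-1}$ cover only gaps in $E_{j-1}$. By Lemma 3.3(a), any other arc covers all or none of $E_{j-1}$. The inner layers therefore interact with layer $j$ only through the number of gaps that they assign to arcs outside $A_{j-1}$. Hence $W_0=0$ and

$$W_j(z)=\max_{z'}\{W_{j-1}(z')+\Phi_j(z,z')\}.\tag{4.1}$$

The required value is $W_{q+1}(0)$.

We now compute $\Phi_j$. In layer $j$, condition 1 restricts only the cell $F_j$, and it imposes nothing when $j=q+1$. For $j\le q$ try both sides of $D$, forbidding the gaps that belong to $F_j$ on the other side.

All gaps belonging to one cell are covered by the same arcs. By an exchange, we may therefore assign to each cell its longest permitted gap. The remaining permitted gaps are points to be assigned to intervals. Represent the dummy gaps by one point at $F_{j-1}$ with $z'$ copies and weight greater than $d(E)$. An optimal assignment includes all these copies whenever that is possible.

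Put $n_j=|E_j\setminus E_{j-1}|+1$. There are $O(n_j)$ points and intervals. For a fixed side and a fixed $z'$, start with zero capacities and apply Lemma 4.1 to one arc after another. At the first unsuccessful search for an arc, give it its full capacity at once. Then raise the auxiliary capacity from $0$ to $N$. There are at most $2N$ copies in total, so $O(N)$ updates yield $\Phi_j(z,z')$ for all $z$.

Layer $j$, including (4.1), thus takes $O(N^2n_j)$ time, and $\sum_j n_j=O(N)$. The set and its assignment are recovered by backtracking. If $D$ is an end node, then $q=0$ and only $\Phi_1(0,0)$ is needed, which takes $O(N^2)$ time. ∎

**THE ONE-EXTRA-DROP ALGORITHM.**

*Step 1.* Arrange that $a_D=0$. Construct $G$, its clusters, and their cells.

*Step 2.* Use (4.1) to find an admissible set $Y$ of maximum length and its assignment.

*Step 3.* Add two opposite null arcs across each gap outside $Y$. Use the assignment to place one stop in each block.

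*Step 4.* Search the clusters from the depot. In each cluster add the stops of Theorem 3.6, starting from its entry node.

*Step 5.* Patch the Euler tours into one route as in Lemma 2.5.

**Theorem 4.3.** *For arbitrary limits $k$, the algorithm returns a $(k+1)$-feasible route of length $\Lambda(k)\le\mathrm{OPT}(k)$. It takes $O(N^3)$ time, and $O(N^2)$ time if the depot is an end node. If no two cycles of the graph built in Step 1 cross, the route is an optimal $k$-feasible route.*

*Proof.* By Lemma 4.2, Step 2 finds a set $Y$ with $c(Y)=\Lambda(k)$ in the stated time. Steps 3–5 are the construction of Theorem 3.7. The inequality is Theorem 3.5. ∎

**Corollary 4.4.** *If every limit is at least $\kappa\ge1$, a $k$-feasible route of length at most $(1+1/\kappa)\mathrm{OPT}(k)$ can be found in $O(N^3)$ time.*

*Proof.* Give the auxiliary type $m+1$ the limit $\infty$, which does not change the optimum. Let $Y$ attain $\Lambda(k)$. From each arc whose finite capacity is fully used, remove its shortest assigned gap. The remaining set is admissible for $k-1$, and at most $d(Y)/\kappa$ has been removed. Since $h\ge1$ on $Y$, we have $2d(Y)\le L$. Hence $\Lambda(k-1)\le\Lambda(k)+L/\kappa$. Apply Theorem 4.3 to $k-1$. ∎

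*Remark.* We have not used the augmentation step of Anily, Gendreau, and Laporte (1999). As stated, that step connects reachable sets directly to unreachable components, which can miss the optimum. Take six distinct objects at positions $1,2,4,5,6,10$, to be exchanged in the pairs $\{1,10\}$, $\{2,4\}$, $\{5,6\}$, with unlimited drops and the depot at 5. Here $L=24$, and a direct connection from $\{5,6\}$ to $\{1,10\}$ gives length 32. Moving outward through $\{2,4\}$, as in Theorem 3.7, gives 28.

## 5. The case of strict limits

In this section no limit may be exceeded. We no longer assume that $a_D=0$.

**Theorem 5.1.** *Fix an integer $\kappa\ge1$ and give every object the limit $\kappa$. It is NP-hard to decide whether $\mathrm{OPT}(k)=L$, even if all gaps have length one, there is one object of each type, no node supplies type 0, and the depot is the leftmost node.*

*Proof.* We reduce from the problem of deciding whether a loopless digraph $\Gamma$ on $\{1,\dots,n\}$ has a Hamiltonian path starting at vertex 1 (Garey and Johnson (1979)). All types will be distinct, so it suffices to describe $G$. A *pair* consists of two adjacent nodes that exchange their objects.

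From left to right, the line consists of a *home area*, a *barrier*, and *rooms* $R_1,\dots,R_n$. Room $R_u$ begins with a node $\ell_u$ and ends with a node $r_u$. Between them are $\kappa-1$ pairs and one node $x_{uw}$ for each edge $(u,w)$ of $\Gamma$. For a vertex $w$ with in-neighbors $u_1,\dots,u_s$, create nodes $y_0,\dots,y_s$ in the home area and the cycle

$$C_w:\quad y_0\to\ell_w\to r_w\to y_1\to x_{u_1w}\to\cdots\to y_s\to x_{u_sw}\to y_0 .$$

For $s=0$ this is $y_0\to\ell_w\to r_w\to y_0$. Call $(\ell_w,r_w)$ *short* and the other arcs of $C_w$ *long*. Every long arc covers the barrier. If there are $M$ long arcs in all, let the barrier consist of $\kappa M$ pairs. Put a home node of $C_1$ leftmost and make it the depot.

Suppose that the Hamiltonian path exists. On the short arc of $C_u$ place a stop at each pair in $R_u$, and another at $x_{uw}$ if $w$ follows $u$ on the path. Distribute the barrier pairs among the long arcs, with $\kappa$ stops on each. Lemma 2.5 gives a feasible route of length $L$.

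Conversely, take a feasible route of length $L$. All gaps are tight. Hence the vehicle never moves empty, and each object visits only nodes covered by its arc. For a cycle $C\ne C_1$ of $G$, the first loading or unloading at a node of $C$ must be an unloading. The object comes from another cycle, on which work began earlier. Its destination is on that other cycle, so the unloading is a drop. Different cycles $C$ give different drops.

A barrier pair is covered only by its own arcs and the long arcs. The barrier therefore uses all $\kappa M$ drops of the long arcs. The pairs in $R_u$ then use $\kappa-1$ drops of the short arc of $C_u$, leaving at most one.

Thus, for every $w\ne1$, work on $C_w$ begins with a drop at some $x_{uw}$, where work on $C_u$ began earlier. Each $u$ serves in this way for at most one $w$. The corresponding edges $(u,w)$ form a Hamiltonian path from 1. ∎

For the approximation scheme we first show that, even under strict limits, two extra crossings suffice at every gap that is not kept tight. The exchange in the proof is that of Theorem 3.1 in Anily, Gendreau, and Laporte (1999), arranged here so that it respects the limits. Deleting the gaps of a set $Y$ divides the line into intervals, which we call *zones*.

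**Lemma 5.2.** *Given a $k$-feasible route in which all gaps of $Y$ are tight, one can construct in polynomial time a $k$-feasible route of length $c(Y)$.*

*Proof.* Draw an arc from the origin of each object to its destination in the given route. Each type crosses a gap of $Y$ in only one direction. An object therefore never returns to a zone, and it visits exactly the zones met by its arc. *Mark* on the arc every zone in which the object is dropped, except the zones of its two ends.

Say that a zone $U$ *leads to* $U'$ if an arc with tail in $U$ has its head or a mark in $U'$, or if the given route crosses a gap from $U$ to $U'$ empty. We have three properties.

(a) No gap of $Y$ is covered by two opposite arcs of one type.

(b) An arc of type $i$ has at most $k_i$ marks.

(c) Every zone can be reached from the zone of $D$ by the relation "leads to."

To see (c), consider the first moment at which the vehicle is empty in a zone not containing $D$. Either it has just arrived empty from an adjacent zone, or it has just unloaded an object that originates in another zone. In both cases that other zone leads to this one, and the vehicle was empty there earlier.

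Suppose that a rightward arc $(p,r)$ and a leftward arc $(p',r')$ of one type cover a common gap. By (a), their overlap lies in one zone $U$. Replace them by $(p,r')$ and $(p',r)$. Each new arc is the part of one old arc on one side of the overlap, with its direction unchanged. Let it inherit the marks of that old arc on that side of $U$, and discard the marks in $U$.

Properties (a) and (b) persist. An old tail outside $U$ now has an arc ending in $U$. Every old head or mark outside $U$ now lies on an arc whose tail is either the old tail or a node of $U$. Thus (c) persists too. The number of covered gaps, counted with multiplicity, decreases, so the process ends after at most $N^2$ exchanges.

Exactly $|f_i(g)|$ arcs of each type $i\ge1$ now cover $g$. Across each single gap $g$ add $|f_0(g)|$ null arcs in the direction given by the sign of $f_0(g)$, and two more opposite null arcs if $g\notin Y$. The resulting graph has length $c(Y)$. Each gap is covered equally often in both directions, so in-degrees equal out-degrees. The nodes of a zone are mutually reachable. Turn each mark into a stop in the marked zone. By (b) and (c), Lemma 2.5 gives the required route. ∎

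**Theorem 5.3.** *For arbitrary limits $k$ and any integer $t\ge1$, a $k$-feasible route of length at most $(1+1/t)\mathrm{OPT}(k)$ can be found in time $N^{O(t)}$. The route is optimal if $h(g)\le t$ for all $g$.*

*Proof.* We may assume that $t\le N$. Call $g$ *light* if $1\le h(g)\le t$. We shall find a set $Y$ of light gaps, of maximum length, that are simultaneously tight in some $k$-feasible route, together with such a route.

This suffices. If $Y^*$ is the set of tight gaps of an optimal route, its light gaps form a candidate for $Y$. Lemma 5.2 then gives a route of length

$$c(Y)\le c(Y^*)+2\sum_{g:\,h(g)>t}d_g\le\mathrm{OPT}(k)+L/t .$$

We have $L\le\mathrm{OPT}(k)$, and the sum is empty when $h\le t$ everywhere.

To find $Y$ we use crossing sequences, as in Hennie (1965). A *record* at a light gap $g$ lists $2h(g)$ crossings in time order. Their directions alternate, the first pointing away from $D$, and their types and directions are those in (G1). A crossing of type $i\ge1$ also carries a *counter* between $0$ and $\min(k_i,N)$. There are $N^{O(t)}$ records.

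Let $U$ be an interval bounded on each side by a light gap with a record or by an end of the line. A *schedule* for $U$ consists of the following data.

1. An interleaving of the records into an alternating sequence of arrivals at $U$ and departures from $U$. Each departure is followed by an arrival across the same gap, with one exception: if $D\notin U$, the sequence begins with an arrival and ends with a departure, both on the side of $D$. If $D\in U$, a nonempty sequence begins with a departure.
2. A partial matching of loaded arrivals to later departures of the same type. Each matched pair is declared *carried through* or *dropped*. In the first case the departure immediately follows the arrival and the counter is unchanged. In the second case the counter rises by one.

We require that unmatched loaded departures have counter zero, and that for each type their number is at most its supply in $U$. If $D\notin U$, we also require an arrival that is not carried through. There are at most $4t$ crossings, so the existence of a schedule can be tested by enumeration in time $N^{O(t)}$.

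A $k$-feasible route in which a set $Y$ of light gaps is tight gives records on $Y$ and schedules for all its zones. Match the arrival of an object to its departure. As its counter, take the number of zones, other than that of its origin, in which it has been unloaded so far. The counter rules hold because objects never return to a zone. The last requirement holds because every zone needs a loading or an unloading.

Conversely, suppose that records on $Y$ and schedules for all its zones are given. Execute each schedule within its zone. Unmatched loaded departures take objects originating there, unmatched loaded arrivals are delivered there, and dropped objects wait for their departures.

By (G1), the supply of type $i$ in a zone minus its unmatched departures equals the demand minus its unmatched arrivals. This common number is nonnegative. The remaining objects can therefore be shipped directly to the remaining demands at a moment when the vehicle is empty in the zone. Such a moment exists by the last requirement, or at the start if the zone contains $D$.

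Adjacent schedules agree on their common record. Working from the ends of the line toward $D$, we can thus insert the excursions beyond each gap at the corresponding departures. The result is a single route in which all gaps of $Y$ are tight. An object is dropped only when its counter rises, so this route is $k$-feasible.

Finally, form an acyclic graph whose vertices are the two ends of the line and all pairs consisting of a light gap and a record. Give such a pair the length of its gap as weight. Join two vertices from left to right if the interval between them has a schedule. A heaviest path between the two ends yields $Y$ and its route in time $N^{O(t)}$. ∎

## References

S. Anily, M. Gendreau, and G. Laporte (1999), The swapping problem on a line, *SIAM J. Comput.*, 29, pp. 327–335.

S. Anily, M. Gendreau, and G. Laporte (2011), The preemptive swapping problem on a tree, *Networks*, 58, pp. 83–94.

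S. Anily and R. Hassin (1992), The swapping problem, *Networks*, 22, pp. 419–433.

M. J. Atallah and S. R. Kosaraju (1988), Efficient solutions to some transportation problems with applications to minimizing robot arm travel, *SIAM J. Comput.*, 17, pp. 849–869.

N. Bansal, R. Khandekar, and V. Nagarajan (2009), Additive guarantees for degree-bounded directed network design, *SIAM J. Comput.*, 39, pp. 1413–1431.

Y. Chen, K. Shi, and C. Xu (2024), An optimal algorithm for the stacker crane problem on fixed topologies, arXiv:2410.06764.

G. N. Frederickson and D. J. Guan (1992), Preemptive ensemble motion planning on a tree, *SIAM J. Comput.*, 21, pp. 1130–1152.

G. N. Frederickson and D. J. Guan (1993), Nonpreemptive ensemble motion planning on a tree, *J. Algorithms*, 15, pp. 29–60.

M. R. Garey and D. S. Johnson (1979), *Computers and Intractability*, W. H. Freeman, San Francisco.

A. Gupta, M. Hajiaghayi, V. Nagarajan, and R. Ravi (2010), Dial a ride from $k$-forest, *ACM Trans. Algorithms*, 6; arXiv:0707.0648.

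F. C. Hennie (1965), One-tape, off-line Turing machine computations, *Inform. and Control*, 8, pp. 553–578.

G. Kreweras (1972), Sur les partitions non croisées d'un cycle, *Discrete Math.*, 1, pp. 333–350.

S. O. Krumke, D. Räbiger, and R. Schrader (2008), Semi-preemptive routing on trees, *Discrete Appl. Math.*, 156, pp. 3298–3304.

D. Räbiger and R. Schrader (2009), Semi-preemptive routing on a linear and circular track, *Discrete Optim.*, 6, pp. 223–230.

M. Singh and L. C. Lau (2015), Approximating minimum bounded degree spanning trees to within one of optimal, *J. ACM*, 62, article 1.
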